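# Learning DNF under Arbitrary Smoothed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2008, Kalai and Teng asked whether learning becomes easier when an *arbitrary* distribution on the cube is perturbed by flipping each bit at a small, randomly chosen rate. We show that in this model polynomial-size DNF formulas can be PAC learned from random examples, to inverse-polynomial error, in time $n^{O(\sqrt{\log n})}$. The original distribution is unrestricted and unknown, the perturbation is drawn only once, and the hypothesis is itself a DNF. To our knowledge, no $n^{o(\log n)}$ bound was known in this model, even for $O(\log n)$-juntas. For formulas with $2^{O(\sqrt{\log n})}$ terms the running time is polynomial. The algorithm first builds nearly orthogonal features from unlabeled data, without looking at half of the perturbation parameters. It then uses the labels to grow terms several variables at a time.

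## 1 Introduction

An $s$-term DNF is an OR of $s$ conjunctions of literals over $n$ Boolean variables. The class contains all decision trees with $s$ leaves and all $(\log s)$-juntas. Learning it from random examples has been a central problem since Valiant introduced the PAC model [Val84].

For polynomial $s$ and a worst-case distribution, the algorithm of Klivans and Servedio [KS04] takes time $2^{\tilde O(n^{1/3})}$. Polynomial time is ruled out under average-case hardness assumptions [DS16, DV21], and there is cryptographic hardness for juntas and decision trees as well [Var26]. Even under the uniform distribution the known bound is $n^{O(\log n)}$ [Ver90], which is optimal for statistical query (SQ) algorithms [BFJ+94].

### 1.1 Beyond the Worst Case: Product Distributions and Markov Random Fields

Smoothed analysis gets around these barriers. Kalai and Teng [KT08] learned decision trees in polynomial time under product distributions with randomly perturbed biases. Kalai, Samorodnitsky and Teng [KST09] did the same for DNF.

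Chandrasekaran and Klivans [CK25], whose work is our starting point, allowed dependent coordinates. They learn $O(\log n)$-juntas in polynomial time under bounded-width Markov random fields (MRFs) with a perturbed external field, given a dependency graph of logarithmic degree. All three results rely on exact conditional independences that are known to the learner.

### 1.2 Beyond Markov Random Fields: Arbitrary Distributions

A smoothed version of distribution-free learning should start from any distribution. Kalai and Teng proposed such a model in [KT08, Section 6], noted that their techniques do not apply to it, and left it open. We use a slightly more general form.

**Definition 1.1 ($K$-smoothed distribution).** Let $D$ be any distribution on $\{\pm1\}^n$. Draw independent pairs $(a_i,b_i)\in[0,1]^2$ for $i\in[n]$, each with a density bounded by $K$. To sample $x$ from the smoothed distribution $D_{a,b}$, draw $z\sim D$ and flip its coordinates independently. Coordinate $i$ is flipped with probability $a_i$ if $z_i=1$, and with probability $b_i$ if $z_i=-1$.

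Kalai and Teng take $(a_i,b_i)$ uniform in $[0,c]^2$ for a small constant $c$, which gives $K=c^{-2}$. Throughout, $K$ is a constant.

The distribution $D$ and the target $f$ are fixed first. The rates $(a,b)$ are then drawn once, and the learner receives independent examples $(x,f(x))$ with $x\sim D_{a,b}$. It is not given $D$, the rates, or the points $z$.

The smoothed distribution can be far from product and can have a complete dependency graph. Noise alone is not enough to help the learner. If $a_i=b_i$ for every $i$, the uniform distribution is unchanged and the SQ lower bound still applies.

### 1.3 Our Results

**Theorem 1.2.** There is an algorithm that, given $n,s,K$ and $\varepsilon,\delta\in(0,1/2)$, has the following guarantee for every distribution $D$ and every $s$-term DNF $f$. With probability at least $1-\delta$ over the smoothing, the examples and its coins, it outputs a DNF $h$ with $O(s\log(1/\varepsilon))$ terms such that $\Pr_{x\sim D_{a,b}}[h(x)\ne f(x)]\le\varepsilon$. Its running time is
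$$\mathrm{poly}(n)\cdot\Big(\frac{s}{\varepsilon\delta}\Big)^{O\left(\sqrt{\log(ns/(\varepsilon\delta))}\right)}.$$
More generally, if $f:\{\pm1\}^n\to\{0,1\}$ is arbitrary and $f_0\le f$ is a fixed $s$-term DNF, then the error is at most $\Pr[f_0\neq f]+\varepsilon$.

In particular, under every smoothed distribution:

- Polynomial-size DNF and decision trees are learnable in time $n^{O(\sqrt{\log n})}$ for $\varepsilon,\delta=1/\mathrm{poly}(n)$.
- DNF with $2^{O(\sqrt{\log n})}$ terms are learnable in polynomial time for $\varepsilon,\delta\ge 2^{-O(\sqrt{\log n})}$.
- For $k=O(\log n)$ and constant $\varepsilon,\delta$, $k$-juntas are learnable in time $n^{O(1+k/\sqrt{\log n})}$. This is $n^{o(k)}$ whenever $k\to\infty$.

The previous bounds we know of in this model make no use of the randomness of the rates. They are $n^{O(\log n)}$ for DNF and decision trees [Ver90, EH89], and $n^{O(k)}$ for juntas.

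**Remark 1.3.** We do not obtain polynomial time for polynomial-size formulas, and that form of the Kalai–Teng question remains open. Theorem 1.2 therefore does not subsume [KST09] or [CK25], which are faster on their special distributions. The perturbation in [CK25] is also of a different kind.

### 1.4 Related Work

**Smoothed Analysis and Learning.** Feldman [Fel12] gave another DNF learner for smoothed product distributions. Brutzkus, Daniely and Malach [BDM20] showed that ID3 learns juntas in that model. Our use of polynomial anticoncentration follows [KT08].

**Learning with Stronger Access.** Under the uniform distribution, DNF can be learned in polynomial time from membership queries [Jac97] or random walks [BMOS05]. See [Ghe27] for recent agnostic results with queries. Awasthi, Feldman and Kanade [AFK13] use local queries to learn under log-Lipschitz distributions. We use only independent examples.

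**Learning under Graphical Models.** Constant-depth circuits can be learned in quasipolynomial time under high-temperature or locally sampleable graphical models [CGMV26, FYYZ26]. Heidari and Khardon [HK25] derive a Fourier basis from a Bayesian network and use it to learn DNF with queries under certain tree networks. Our features are an approximate version of their basis that needs no network.

**Tools.** We fit the features by the boosting argument of [TTV09, HKRR18]. We also use color-coding [AYZ95] and a martingale analogue of the level-$k$ inequality [O'D14, Chapter 9]. Everything we need is proved below.

## 2 Preliminaries

Logarithms are base two. We identify a term with its indicator function and, when the signs are clear, with its set of variables. A term $T$ is an *implicant* of $f$ if $T\le f$. We write $\partial_iY=(Y|_{x_i=1}-Y|_{x_i=-1})/2$ and $\partial_W=\prod_{i\in W}\partial_i$. For a polynomial $g$, $\|g\|$ denotes the largest absolute value of a coefficient.

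We reparametrize the smoothing by
$$\lambda_i=1-a_i-b_i,\qquad u_i=\mathbb E[x_i]=b_i-a_i+\lambda_i\mathbb E[z_i],\qquad v_i=z_i-\mathbb E[z_i].$$
Then $\mathbb E[x_i\mid z]=u_i+\lambda_iv_i$. The affine map $(a_i,b_i)\mapsto(u_i,\lambda_i)$ has determinant $2$. Hence $(u_i,\lambda_i)$ has density at most $K/2$ on $[-1,1]^2$.

**Definition 2.1 (Recentered example).** Given $x$, let $\tilde x\in\{\pm1\}^n$ have independent coordinates with $\mathbb E[\tilde x_i\mid x]=(x_i-u_i)/2$.

The learner can estimate $u$. Until Appendix B we assume that it knows $u$ exactly.

Given $z$, the pairs $(x_i,\tilde x_i)$ are independent, and the $i$-th pair equals $(\xi,\xi')$ with probability
$$\tfrac14\big(1+\xi(u_i+\lambda_iv_i)\big)\big(1+\tfrac12\xi'(\xi-u_i)\big).\tag{1}$$
Summing over $\xi$ gives $\frac12(1+\frac12\xi'\lambda_iv_i)$, which proves the following.

**Fact 2.2.** The law of $\tilde x$ depends on $D$ and $\lambda$, but not on $u$.

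The weights (1) sum to one for all values of $(u_i,\lambda_i)$. We use them to define $\mathbb E$ as a polynomial in $(u,\lambda)$, including at points that do not correspond to valid rates.

Suppose $Y=Y_0+x_iY_1$ and $H=H_0+\tilde x_iH_1$, where $Y_0,Y_1,H_0,H_1$ do not involve $(x_i,\tilde x_i)$. Averaging $YH$ over that pair gives
$$Y_0H_0+\tfrac12Y_0H_1\lambda_iv_i+Y_1H_0(u_i+\lambda_iv_i)+\tfrac12Y_1H_1(1-u_i^2-u_i\lambda_iv_i).\tag{2}$$

The next lemma extends the multilinear anticoncentration bound of [KT08] (proof in Appendix A).

**Lemma 2.3.** Let $g$ be a real polynomial in $\ell$ variables, of degree at most two in each. For $t$ uniform in $[-1,1]^\ell$ and $\beta>0$,
$$\Pr\big[|g(t)|<\beta\|g\|\big]\le4^\ell\beta^{1/4}.$$

## 3 Algorithm and Analysis

In this section $f$ is an arbitrary Boolean function and $k\ge1$ bounds the width of the implicants we seek. Set
$$L=k+\log n,\qquad r=\lceil k/\sqrt L\rceil+1,\qquad \Gamma=(2^{12}K)^{4k},\qquad \Lambda=\big\lceil k^2\,2^{32r}\,\Gamma^{4/r}\big\rceil .$$
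Then $2\le r\le3\sqrt k$, $\log\Lambda=O(\sqrt L)$, $\Lambda^r\ge\Gamma^4$, and $n^r\le n^2\,2^{k\sqrt L}$.

### 3.1 Prior Work: Learning with Known Independence

Under a product distribution, [KT08, KST09] correlate the label with products of the centered bits $x_i-u_i$. Orthogonality implies that few of these correlations are large. Each correlation is also a polynomial in the random biases, so the relevant ones are unlikely to be small. In [CK25], conditioning on the neighbors of a vertex restores enough independence for a similar argument.

For arbitrary $D$, every product may correlate with the label through the hidden point $z$. One can try to regress out these correlations. But features fitted to the data depend on the perturbation. The resulting statistics are then no longer polynomials in it, and anticoncentration does not apply.

### 3.2 Learning over Arbitrary Distributions: Our Techniques

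**Features that do not see $u$.** We fit all features to unlabeled copies of $\tilde x$. By Fact 2.2 they carry no information about $u$ beyond what $\lambda$ reveals, however complicated they are. Their correlations with the label remain polynomials in $u$.

Order the variables, and let $m_j(\tilde x)$ be a predictor of $\tilde x_j$ from the earlier coordinates. Variable $j$ has two *features*,
$$\psi_{j,0}=\tilde x_j-m_j,\qquad \psi_{j,1}=(\tilde x_j-m_j)\,m_j .$$

**Lemma 3.1** (proof in Appendix B)**.** There is a deterministic procedure that takes an ordering of $[n]$ and a table $\mathcal X$ of independent copies of $\tilde x$, and outputs predictors $m_j$ with values in $[-1,1]$. The table size, running time and evaluation time are $(2n)^{O(r)}\mathrm{poly}(k)$. Moreover:

(a) The predictor $m_j$ reads only coordinates before $j$. It is determined by $\mathcal X$ and the initial segment of the ordering that ends at $j$.

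(b) For each fixed ordering, with probability at least $1-k^{-k}/4$ over $\mathcal X$,
$$|\mathbb E[\psi_{j,e}\,\Pi]|\le\eta:=(2n)^{-7r}\tag{3}$$
for all $j,e$ and all products $\Pi$ of at most $6r$ features of variables before $j$, with repetitions allowed.

**Growing a term.** Split the variables randomly into $k$ blocks. A *path* of length $w$ after block $t$ is a sequence $P=((i_1,e_1),\dots,(i_w,e_w))$ with $i_\ell$ in block $t+\ell$ and $e_\ell\in\{0,1\}$. For a partial term $\rho$, define
$$y_\rho=(1-f)\,\rho,\qquad \mu_\rho=\mathbb E[y_\rho],\qquad \psi_P=\prod_\ell\psi_{i_\ell,e_\ell},\qquad g_P=\mathbb E[y_\rho(x)\,\psi_P(\tilde x)].$$
Thus $\mu_\rho$ is the probability that $\rho$ accepts a negative example. The algorithm extends $\rho$ by a path sampled with probability roughly proportional to $g_P^2$.

> **Algorithm 1: GuessTerms$(k)$**
>
> 1. Assign each variable independently to a uniform block in $[k]$. Order the variables by block, and by index within a block.
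> 2. Draw a table $\mathcal X$ and fit the features by Lemma 3.1.
> 3. Let $\rho$ be the empty term, and output it. While $t:=|\rho|<k$:
>    - Choose $w$ uniformly from $\{1,\dots,\min(2r,k-t)\}$.
>    - From fresh examples, compute estimates $\hat g_P$ for all paths of length $w$ after block $t$. Use enough examples that, with probability at least $1/2$, all are within $\zeta=2^{-k-1}\Lambda^{-4r}(2n)^{-r}$ of $g_P$.
>    - Sample $P$ with probability proportional to $\hat g_P^2$. Stop if no estimate is nonzero.
>    - Add the variables of $P$ to $\rho$ with random signs, and output $\rho$.

Suppose $\rho$ is a subterm of an implicant $T$ and $\mu_\rho>2^{-k}$. The analysis rests on two statements.

1. The sum of $g_P^2$ over paths of length $w$ is at most $\Lambda^w\mu_\rho^2$ (Claim 3.3).
2. For a suitable placement of $T$ in the blocks, some path inside $T\setminus\rho$, of some length $w$, has $|g_P|\ge\Lambda^{-2w}\mu_\rho$. Fewer than $r$ steps lose a further factor $\Lambda^{r}$ (Claims 3.6 and 3.7).

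The second statement comes from the fact that $y_\rho$ vanishes when the remaining literals of $T$ are forced to be true. Together they show that each variable of $T$ costs a factor $\Lambda^{O(1)}$ in success probability, on average. Blind guessing would cost a factor $n$.

**Theorem 3.2.** Fix $D$, $f$, and an implicant $T$ of $f$ of width at most $k$. Run GuessTerms$(k)$ independently $4(k+2)\Lambda^{25k}$ times. This takes time $\mathrm{poly}(n)\,2^{O(k\sqrt L)}$. With probability at least $1-2^{-k-1}$ over the smoothing and the runs, some run outputs a subterm $\rho\subseteq T$ with $\mu_\rho\le2^{-k}$.

Theorem 1.2 follows by a greedy covering step, analyzed in Appendix B.

> **Algorithm 2: LearnDNF$(s,\varepsilon,\delta)$**
>
> 1. Set $k=\lceil CK\log(s/(\varepsilon\delta))\rceil$ for a large constant $C$. Estimate $u$, and collect the terms output by the runs in Theorem 3.2.
> 2. Draw a fresh sample. Discard each term $\rho$ whose empirical value of $\mu_\rho$ exceeds $2^{1-k}$.
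> 3. For $s'=\lceil s\ln(8/\varepsilon)\rceil$ rounds, pick the remaining term (if any) that covers the most uncovered positive examples. Return the OR of the chosen terms.

### 3.3 Proofs

We begin with the upper bound on the correlations.

**Claim 3.3.** Assume (3) and $\mu_\rho\ge2^{-k}$. For $1\le w\le2r$, the paths of length $w$ after a given block $t$ satisfy $\sum_Pg_P^2\le\Lambda^w\mu_\rho^2$.

*Proof.* Let $p=2\lceil r/w\rceil$. Then $p$ is even, $2r/w\le p\le2r$, and $pw\le6r$. For $A,B\ge0$ we have
$$(A+B)^p-pA^{p-1}B\le(A^2+3pB^2)^{p/2}.\tag{4}$$
If $B>A/p$, this holds because $(A+B)^2\le A^2+3pB^2$. Otherwise Taylor's theorem bounds the left side by $A^p+\frac32p^2A^{p-2}B^2$, which is at most the right side by Bernoulli's inequality.

We show by induction on $\ell\le w$ that every combination $F=\sum_Pc_P\psi_P$ of paths of length $\ell$ after block $t$ satisfies
$$\|F\|_p^2\le(25p)^\ell\|c\|_2^2.\tag{5}$$
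The case $\ell=0$ is trivial. For $\ell\ge1$, write $F=\sum_jZ_j$, where $j$ ranges over block $t+\ell$ and
$$Z_j=\psi_{j,0}G_{j,0}+\psi_{j,1}G_{j,1}.$$
Here each $G_{j,e}$ is a combination of paths of length $\ell-1$. Features are bounded by $2$, so $\|Z_j\|_p^2\le8\sum_e\|G_{j,e}\|_p^2$.

Let $F_{<j}=\sum_{i<j}Z_i$ and expand $\mathbb E(F_{<j}+Z_j)^p$. By (3), the term linear in $Z_j$ is at most $p\eta\|c\|_1^p$. Hölder's inequality and (4) bound the remaining terms. Raising to the power $2/p\le1$ gives
$$\|F_{<j}+Z_j\|_p^2\le\|F_{<j}\|_p^2+3p\|Z_j\|_p^2+(p\eta)^{2/p}\|c\|_1^2.$$
We have $(p\eta)^{2/p}\le(2n)^{-2w}$ and $\|c\|_1^2\le(2n)^w\|c\|_2^2$. Summing over $j$ therefore yields
$$\|F\|_p^2\le24p\sum_{j,e}\|G_{j,e}\|_p^2+\|c\|_2^2,$$
and (5) follows.

Now take $\ell=w$ and $c_P=g_P$. Since $y_\rho$ is Boolean, Hölder's inequality gives $\sum_Pg_P^2=\mathbb E[y_\rho F]\le\mu_\rho^{1-1/p}\|F\|_p$. Hence
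$$\sum_Pg_P^2\le\mu_\rho^{2-2/p}(25p)^w\le\mu_\rho^2\,(50r\,2^{k/r})^w\le\Lambda^w\mu_\rho^2.\qquad\square$$

The next claim recovers derivatives of the label from coefficients of the correlations. We write $[u_i^d]$ for the coefficient of $u_i^d$, which is a polynomial in the other parameters.

**Claim 3.4.** Let $Y$ be a function of $(z,x)$. Let $H$ and $m$ be functions of $\tilde x$ that do not read $\tilde x_i$. None of these may depend on $u$. Put $G_e=\mathbb E[YH\,(\tilde x_i-m)m^e]$ for $e\in\{0,1\}$. Then $\mathbb E[YH]$ is affine in $u_i$, and
$$[u_i]\,\mathbb E[YH]=\mathbb E[(\partial_iY)H]=-2[u_i^2]G_0,\tag{6}$$
$$\mathbb E[\lambda_iv_i(\partial_iY)H]=4[u_i^2]G_1-2[u_i]G_0.\tag{7}$$

*Proof.* Formula (2) with $H_1=0$ gives the statements about $\mathbb E[YH]$. With $H_1=Hm^e$ and $H_0=-Hm^{e+1}$, it gives
$$[u_i^2]G_e=-\tfrac12\mathbb E[(\partial_iY)Hm^e],\qquad [u_i]G_0=-\mathbb E\big[(\partial_iY)H\,(m+\tfrac12\lambda_iv_i)\big].$$
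Both identities follow. $\square$

**The target chain.** Fix the implicant $T$. We now describe a placement of $T$ in the blocks, and a sequence of paths, that we want a run to follow. Both exist only in the analysis.

Let $\omega$ consist of $\lambda$, the values $u_j$ for $j\notin T$, the table $\mathcal X$, and the blocks of the variables outside $T$. Start with $\rho$ empty. At the beginning of a *stage*, the $t$ variables of $\rho\subsetneq T$ occupy blocks $1,\dots,t$, one per block. Let $U=T\setminus\rho$.

A *candidate* is a sequence $P=((i_1,e_1),\dots,(i_w,e_w))$ of distinct variables of $U$ with bits $e_\ell$, where $1\le w\le2r$. Define $\psi_P$ by placing $i_\ell$ in block $t+\ell$ and the rest of $U$ in later blocks. Lemma 3.1(a) has three consequences:

- $\psi_P$ does not depend on how the rest of $U$ is placed;
- $\psi_P$ does not read $\tilde x_i$ for $i\in U\setminus P$;
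- appending variables to $P$ does not change the features already in it.

Regard $g_P$ as a polynomial in $u_U$, with coefficients determined by $\omega$ and $u_\rho$. It has degree at most two in each variable of $P$, and at most one in each other variable. Define
$$M=\max_P\ \Lambda^{|P|}\,\|g_P\|.$$
The stage selects a maximizer $P^*$, with ties broken by a fixed rule, and appends its variables to $\rho$ with their signs in $T$. After at most $k$ stages all of $T$ has been placed.

Let $q_P$ be the sum of the monomials of $g_P$ that involve only $u_P$. The weight $\Lambda^{|P|}$ forces $g_{P^*}$ to be close to $q_{P^*}$ when $P^*$ is short. This will keep many stages from failing at once.

**Claim 3.5.** Let $P$ be a candidate of length $w\le r$. Fix any values in $[-1,1]$ for $u_{U\setminus P}$. Then every coefficient of $g_P-q_P$, as a polynomial in $u_P$, has absolute value at most $(5k/\Lambda)M\Lambda^{-w}$. If $P=P^*$, then also $\|q_P\|=M\Lambda^{-w}$.

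*Proof.* Consider a monomial $\pi(u_P)\prod_{i\in A}u_i$ of $g_P$, with $\emptyset\ne A\subseteq U\setminus P$ and coefficient $\gamma$. Choose $A'\subseteq A$ of size $d=\min(|A|,r)$. Append its variables to $P$ with bits $0$, obtaining a candidate $P'$. By $d$ applications of (6), the monomial
$$\pi(u_P)\prod_{i\in A'}u_i^2\prod_{i\in A\setminus A'}u_i$$
has coefficient $(-1/2)^d\gamma$ in $g_{P'}$. Thus
$$|\gamma|\le(2/\Lambda)^d\,M\Lambda^{-w}.$$
For $P=P^*$, this shows that the largest coefficient of $g_P$ occurs in $q_P$. The first assertion follows by summing over $A$, since
$$\sum_{A\neq\emptyset}(2/\Lambda)^{\min(|A|,r)}\le\sum_{d\ge1}(2k/\Lambda)^d+2^k(2/\Lambda)^r\le 5k/\Lambda.\qquad\square$$

Call a stage *unlucky* if $|P^*|\le r$ and $|q_{P^*}(u)|<\Lambda^{-1/2}\|q_{P^*}\|$. For a subterm $\rho\subseteq T$ and sets $B\subseteq W\subseteq T\setminus\rho$, define
$$\Delta_\rho(W,B)=\mathbb E\Big[\partial_Wy_\rho\cdot\prod_{i\in B}\lambda_iv_i\Big].$$

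**Claim 3.6.** With probability at least $1-2^{-k}/8$ over $(\omega,u_T)$, all of the following hold.

- **(E1)** For all $\rho,W,B$ as above and all $S\subseteq W$, we have $|\Delta_\rho(W,B)|\le\Gamma\,|\Delta_\rho(S,B\cap S)|$.
- **(E2)** In every stage, $|g_{P^*}(u)|\ge\|g_{P^*}\|/\Gamma$.
- **(E3)** Fewer than $r$ stages are unlucky.

*Proof.* Let $\Pr^*$ be the law obtained by making $(u_T,\lambda_T)$ uniform on $[-1,1]^{2|T|}$, while still drawing $\mathcal X$ from its law given $\lambda$. That law is a probability distribution for every $\lambda\in[-1,1]^n$. The density bound and Fact 2.2 give $\Pr\le(2K)^k\Pr^*$. Under $\Pr^*$, the vector $u_T$ is uniform and independent of $\omega$. We bound each failure probability under $\Pr^*$.

For (E1), fix $\rho,W,B,S$ and all parameters outside $W\setminus S$. Then $\Delta_\rho(S,B\cap S)$ is a polynomial in the at most $2k$ remaining parameters, affine in each pair $(u_i,\lambda_i)$. Its coefficient on $\prod_{i\in B\setminus S}\lambda_i\prod_{i\in W\setminus(S\cup B)}u_i$ is
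$$\mathbb E\Big[\partial_Wy_\rho\prod_{i\in B\cap S}\lambda_iv_i\prod_{i\in B\setminus S}v_i\Big].$$
This has absolute value at least $|\Delta_\rho(W,B)|$, because $|\lambda_i|\le1$. Lemma 2.3 and a union bound over the at most $6^k$ choices of $(\rho,W,B,S)$ give failure probability at most $96^k\Gamma^{-1/4}$.

For (E2) and (E3), reveal $\omega$ first, and reveal $u_{P^*}$ at the end of each stage. At the start of a stage, $P^*$ and the polynomial $g_{P^*}$ are determined, while $u_U$ is still uniform. By Lemma 2.3, (E2) fails with probability at most $k4^k\Gamma^{-1/4}$.

By the same lemma, a stage is unlucky with conditional probability at most $4^r\Lambda^{-1/8}\le\Lambda^{-1/16}$. Whether it is unlucky is known at the end of that stage, since $q_{P^*}$ involves only $u_{P^*}$. So any $r$ specified stages are all unlucky with probability at most $\Lambda^{-r/16}\le\Gamma^{-1/4}$. Hence (E3) fails with probability at most $2^k\Gamma^{-1/4}$.

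Under $\Pr$, the total failure probability is at most $(2K)^k\,128^k\,\Gamma^{-1/4}=2^{-4k}\le2^{-k}/8$. $\square$

**Claim 3.7.** Assume (E1) and (E2). In a stage with $w=|P^*|$,
$$|g_{P^*}(u)|\ge\begin{cases}\mu_\rho\Lambda^{-2w-r}&\text{if the stage is unlucky,}\\ \mu_\rho\Lambda^{-2w}&\text{otherwise.}\end{cases}$$

*Proof.* We first show that $M\ge\mu_\rho$. Let $W=\{i_1,\dots,i_d\}\subseteq U$ with $1\le d\le r$, and let $B\subseteq W$. In $\Delta_\rho(W,B)$, remove the derivatives $\partial_{i_1},\dots,\partial_{i_d}$ one at a time, in this order. Use (7) for variables in $B$ and (6) for the others. At step $\ell$ take $m=m_{i_\ell}$, and let $H$ be the product of the features already introduced. Neither reads $\tilde x_{i_\ell}$.

This expresses $\Delta_\rho(W,B)$ as a linear combination of coefficients in $u_W$ of the polynomials $g_P$, for candidates $P$ on $(i_1,\dots,i_d)$. The total absolute weight of the combination is at most $6^d$. By Claim 3.5, each coefficient is at most $2M\Lambda^{-d}$ in absolute value. Using (E1) for larger sets, we obtain
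$$|\Delta_\rho(W,B)|\le\begin{cases}2M(6/\Lambda)^{|W|}&1\le|W|\le r,\\ 2M\,\Gamma\,(6/\Lambda)^r&|W|>r.\end{cases}\tag{8}$$

Let $\sigma$ be the assignment to $U$ that satisfies the remaining literals of $T$. Since $T$ is an implicant, $y_\rho$ vanishes when $x_U=\sigma$. The multilinear Taylor expansion around $x$ therefore gives
$$0=\sum_{W\subseteq U}\partial_Wy_\rho(x)\prod_{i\in W}(\sigma_i-x_i).$$
The function $\partial_Wy_\rho$ does not read $x_W$, and the coordinates are independent given $z$. In expectation we may thus replace each factor $\sigma_i-x_i$ by $(\sigma_i-u_i)-\lambda_iv_i$. The term $W=\emptyset$ contributes $\mu_\rho$, and $|\sigma_i-u_i|\le2$. By (8),
$$\mu_\rho\le\sum_{W\ne\emptyset}3^{|W|}\max_B|\Delta_\rho(W,B)|\le2M\sum_{d\ge1}(18k/\Lambda)^d+2M\,4^k\,\Gamma\,(6/\Lambda)^r\le M.$$

Now (E2) gives $|g_{P^*}(u)|\ge M\Lambda^{-w}/\Gamma\ge\mu_\rho\Lambda^{-w-r}$. This suffices for unlucky stages and for stages with $w>r$. In the remaining case, there are $3^w$ monomials in $u_{P^*}$, so Claim 3.5 gives
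$$|g_{P^*}(u)|\ge M\Lambda^{-w}\big(\Lambda^{-1/2}-3^r\cdot5k/\Lambda\big)\ge M\Lambda^{-w-1}\ge\mu_\rho\Lambda^{-2w}.\qquad\square$$

*Proof of Theorem 3.2.* Call the rates $(a,b)$ *good* if (E1)–(E3) hold with conditional probability at least $1/2$. By Claim 3.6 and Markov's inequality, the rates are good with probability at least $1-2^{-k}/4$. Fix good rates and consider one run.

By Lemma 3.1(b) and a union bound, (3) holds for all placements of $T$ simultaneously with probability at least $3/4$. So with probability at least $1/4$, this holds together with (E1)–(E3). Fix such an $\omega$. The target chain is now determined. The run places $T$ independently of $\omega$, so it matches the chain's placement with probability at least $k^{-k}\ge\Lambda^{-k}$.

Suppose the run has followed the chain to a stage with $\mu_\rho>2^{-k}$. It picks $w=|P^*|$ and gets accurate estimates with probability at least $1/(4r)$. Claim 3.7 then gives $|g_{P^*}|\ge2\zeta$, so $\hat g_{P^*}^2\ge g_{P^*}^2/4$. Claim 3.3 gives
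$$\sum_P\hat g_P^2\le2\Lambda^w\mu_\rho^2+2(2n)^w\zeta^2\le3\Lambda^w\mu_\rho^2.$$
Including the guess of the signs, the run completes the stage correctly with probability at least
$$\frac1{4r}\cdot\frac{\Lambda^{-5w}}{12}\cdot2^{-w}\ge\Lambda^{-6w},$$
times an additional factor $\Lambda^{-2r}$ if the stage is unlucky.

The chain eventually reaches a subterm with $\mu_\rho\le2^{-k}$, because $\mu_T=0$. The path lengths sum to at most $k$, and $r^2\le9k$. One run therefore outputs such a subterm with probability at least
$$\tfrac14\Lambda^{-k-6k-2r^2}\ge\tfrac14\Lambda^{-25k}.$$
All runs fail with probability at most $e^{-k-2}\le2^{-k}/4$.

Each run takes time $\mathrm{poly}((2n)^r,1/\zeta,k)$. The total time is thus $\mathrm{poly}(n)\,2^{O(k\sqrt L)}$. $\square$

## A Omitted Proofs from Section 2

*Proof of Lemma 2.3.* We may assume $g\neq0$. First let $\ell=1$, and write $g(t)=c\prod_j(t-\xi_j)$ with at most two complex roots. Then $\|g\|\le|c|\prod_j(1+|\xi_j|)$. Every $\xi\in\mathbb C$ satisfies
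$$\mathbb E_t\Big(\frac{1+|\xi|}{|t-\xi|}\Big)^{1/2}\le4 .$$
Indeed, for $|\xi|\ge2$ the ratio is at most $3$. For $|\xi|<2$ the expectation is at most $\sqrt3\,\mathbb E|t|^{-1/2}=2\sqrt3$. Cauchy–Schwarz now gives $\mathbb E|g|^{-1/4}\le4\|g\|^{-1/4}$.

For general $\ell$, write $g=\sum_{d=0}^2t_1^d\,g_d(t_2,\dots,t_\ell)$ and choose $d$ with $\|g_d\|=\|g\|$. The univariate bound gives $\mathbb E_{t_1}|g|^{-1/4}\le4|g_d|^{-1/4}$. By induction, $\mathbb E|g|^{-1/4}\le4^\ell\|g\|^{-1/4}$. Markov's inequality finishes the proof. $\square$

## B Omitted Proofs from Section 3

*Proof of Lemma 3.1.* Process the variables in order. For variable $j$, start with $m=0$. A *test* is a function $\tau=m^e\Pi$, where $m$ is the current predictor, $e\in\{0,1\}$, and $\Pi$ is a product of at most $6r$ earlier features. There are $(2n)^{O(r)}$ tests, each bounded by $Q=2^{6r}$.

In each iteration, estimate $\mathbb E[(\tilde x_j-m)\tau]$ to within $\eta/3$ for every test. Use a separate part of $\mathcal X$, reserved in advance for this variable and iteration. If all estimates have absolute value at most $2\eta/3$, stop and set $m_j=m$. Otherwise take the first violating test, let $\varsigma$ be the sign of its estimate, and update
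$$m\leftarrow\mathrm{clip}_{[-1,1]}\Big(m+\frac{\varsigma\,\eta}{3Q^2}\,\tau\Big).$$
In any case, stop after $\lfloor 9Q^2/\eta^2\rfloor+1$ iterations. Property (a) holds by construction.

Suppose all estimates are accurate. Clipping can only move $m$ closer to $\tilde x_j$, so each update lowers $\mathbb E(\tilde x_j-m)^2$ by at least $\eta^2/(9Q^2)$. This quantity starts at $1$. The loop therefore ends with all estimates small, which gives (3).

By Hoeffding's inequality, a table of size $(2n)^{O(r)}\mathrm{poly}(k)$ makes all estimates accurate with the required probability. To evaluate the predictors at a point, replay the updates in order and store each feature once it is computed. $\square$

*Proof of Theorem 1.2.* We prove the general statement. The first statement is the case $f_0=f$.

We first remove the assumption that $u$ is known. The runs in Theorem 3.2 use at most $N=\mathrm{poly}(n)2^{O(k\sqrt L)}$ recentered examples. From a separate sample, estimate every $u_i$ to within $2^{-k}/(nN)$, with failure probability at most $2^{-k}/4$. Use these estimates $\hat u_i$ in Definition 2.1.

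Each recentered bit can be coupled with its exact version so that they differ with probability $|\hat u_i-u_i|/4$. The two executions therefore agree except with total probability $2^{-k}/2$. So the conclusion of Theorem 3.2 holds for the actual algorithm with probability at least $1-2^{-k}$.

Next we discard the wide terms. Given $z$, a literal on variable $i$ is true with probability $a_i$, $1-a_i$, $b_i$ or $1-b_i$. Each of these has density at most $K$ on $[0,1]$, and so has mean at most $1-1/(2K)$. By independence, a term of width more than $k$ is satisfied with expected probability at most $e^{-k/(2K)}$. By Markov's inequality, the wide terms of $f_0$ have total probability at most $\varepsilon/8$, except with probability $8se^{-k/(2K)}/\varepsilon\le\delta/3$.

Every other term of $f_0$ is an implicant of $f$ of width at most $k$. Except with probability $s2^{-k}\le\delta/3$, each has a subterm in the list with $\mu_\rho\le2^{-k}$. The OR $f_1$ of these subterms has at most $s$ terms and satisfies
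$$\Pr[f_1=f=1]\ge\Pr[f_0=1]-\varepsilon/8 .$$

In step 2, take a sample of size $\mathrm{poly}(n,s',2^k)$. By Hoeffding's inequality and a union bound, the following holds except with probability $\delta/3$. The sample estimates every $\mu_\rho$ to within $2^{-k}$. It also estimates $\Pr[h=f=1]$ to within $\varepsilon/8$ for every DNF $h$ with at most $s'$ terms.

The terms of $f_1$ then survive step 2, and every surviving term has $\mu_\rho\le3\cdot2^{-k}$. Each greedy round closes at least a $1/s$ fraction of any remaining gap to the empirical coverage of $f_1$. After $s'$ rounds this gap is at most $\varepsilon/8$. The output $h$ thus satisfies
$$\Pr[h=f=1]\ge\Pr[f_0=1]-\varepsilon/2,\qquad \Pr[h=1,\ f=0]\le3s'2^{-k}\le\varepsilon/2 .$$
Since $f_0\le f$, these bounds give $\Pr[h\ne f]\le\Pr[f_0\ne f]+\varepsilon$.

The running time is $\mathrm{poly}(n)\,2^{O(k\sqrt{k+\log n})}$ with $k=O(\log(s/(\varepsilon\delta)))$, as claimed. $\square$
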